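\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hist}{\mathcal{F}}

\begin{document}
\title{Random Timing in Utility-Target Auctions:\\ When Bids Become Uniform on the Minimum-Revenue Core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The utility-target auction of Hoy, Jain and Wilkens is a first-price auction over an arbitrary finite set of outcomes. In its repeated version, bidders report their valuations and adjust a requested utility in steps of size $\eps$, so that winners lower their bids and losers raise them. If losers have priority and the loser who requests the most moves first, bids are known to converge to the egalitarian equilibrium. We ask what the auction selects when the next mover is random.

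Let each bidder revise at her own speed, and let losing multiply every bidder's speed by the same factor $r$. Suppose $r$ exceeds the number $k$ of bidders with positive value for the efficient outcome; strict priority for losers is the case $r=\infty$. We prove that, as $\eps\to0$, the requested utilities perform a reflected Brownian motion in the {\em minimum-revenue core}, and that their long-run distribution is {\em uniform} on it. This holds for all valuations, speeds and tie-breaking rules. Revenue approaches the minimum core revenue at an explicit rate.

The threshold is sharp. With $k$ identical units and $k+1$ identical bidders, the limiting price is competitive for $r>k$, uniformly distributed for $r=k$, and zero for $r<k$. The common factor matters too: when losers have strict priority and impatience may depend on the bidder and her request, any bidder-optimal core point can be selected.
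\end{abstract}

\section{Introduction}

In 1986, Bernheim and Whinston~\cite{BW86} described the truthful equilibria of a first-price auction with many outcomes. Their payoffs are the bidder-optimal points of the core. For a single item this determines the price. With complementarities it can leave a continuum of predictions, which disagree about who pays and about how much the seller earns.

Hoy, Jain and Wilkens~\cite{HJW13} proposed to let repeated play make the choice. In their {\em utility-target auction}, a bidder submits a valuation and a utility she wishes to keep, and offers the excess for each outcome. She then adjusts her target in small steps, knowing only whether she is winning. Three axioms of behavior bring the bids to the boundary of an envy-free set. A fourth selects the egalitarian equilibrium by requiring that the loser with the highest target always move first.

The fourth axiom orders the bidders strictly by numbers that they never compare. A more neutral assumption is that they notice their situation and react at random times. We determine what happens then. The auction need not settle at any one equilibrium, but it has a limiting revenue and a limiting distribution, and both have simple descriptions.

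\paragraph{The Minimum-Revenue Core.} Give each bidder an arbitrary speed, multiplied by a common factor $r$ while she is losing. Let $k$ be the number of bidders with positive value for the efficient outcome. In the standard sponsored search model, $k$ is at most the number of slots. For $r>k$, we show that the auction finds the core points that are worst for the seller (Theorem~\ref{thm:revenue}). For example, with $n$ equally fast bidders, values in $[0,1]$ and $r\geq 2k+1$, the expected revenue error averaged over $T\geq n/\eps^2$ rounds is $O((k+1)n\eps)$, however many outcomes there are.

This set, the minimum-revenue core, was introduced into auction design for a different reason. It minimizes bidders' total incentive to misreport among core-selecting rules~\cite{DR07,DM08}, and auctioneers compute it by linear programming. Here bidders reach it with one bit of feedback each. The order of moves can matter a great deal to the seller: the egalitarian equilibrium may earn $n-2$ times as much.

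\paragraph{A Uniform Law.} The minimum-revenue core is a polytope, and its points divide the same bill in different ways. Our main result (Theorem~\ref{thm:main}) says how the auction divides it. For $r>k$ and $\eps\to0$, the targets move through this polytope as a reflected Brownian motion, on a time scale of $1/\eps^2$ rounds. Over longer periods their distribution becomes uniform, so their mean tends to the centroid. Speeds change the Brownian motion but not this distribution. In the limit, a bidder gains nothing in expected target from revising a thousand times as often as her rivals.

We do not solve for a stationary distribution of the bids. Near the minimum-revenue core many outcomes may be almost tied, and the set of losers can change in every round. The proof rests on two observations instead. The expected step never points away from any point of the polytope, which forces reflection in the normal direction. And each bidder's probability of moving is an affine function of the expected step, which forces the noise to average out to a constant covariance.

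\paragraph{How Impatient Must Losers Be?} The uniform law holds for every $r>0$, on a polytope that we describe explicitly. For $r\leq k$ this polytope need not lie in the core, and for $r<k$ revenue can vanish even when the VCG mechanism extracts the whole surplus (Theorem~\ref{thm:threshold}). Welfare is less fragile: per unit of time it is at least a fraction $r/(r+1)$ of the optimum, up to $n\eps/2$.

Finally, keeping strict priority for losers, we let impatience vary with the bidder and increase with her target. The auction then maximizes a separable concave function over the core, and every bidder-optimal core point is selected for some choice of impatience (Theorem~\ref{thm:unequal}). This answers the question in~\cite{HJW13} of whether other delays lead to other equilibria.

\paragraph{Related Work.} The auction, the notions of winner and loser, and the direction of each move come from~\cite{HJW13}. The static theory is that of menu and package auctions~\cite{BW86,DM08}. Day and Cramton~\cite{DC12} and Erdil and Klemperer~\cite{EK10} propose rules for choosing a point of the minimum-revenue core, and Hartline et al.~\cite{HIKLN} find an approximately bidder-optimal core point by water-filling. In those works the auctioneer makes the selection. The centroid of the {\em whole} core was proposed as a solution concept by Gonz\'alez-D\'iaz and S\'anchez-Rodr\'iguez~\cite{GS07}. Newton~\cite{N12} and Nax and Pradelski~\cite{NP15} study other random adjustment processes, whose stochastically stable states are equitable core points.

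Two recent papers analyze closely related bid updates. Fikioris et al.~\cite{FKKMT} consider budgeted bidders competing for a single item, and identify their update as subgradient descent on a convex function with a unique minimizer. Carinci et al.~\cite{CFFM} study a procurement model of Pinasco, Saintier and Kind with identical units, in which all winners and losers move simultaneously. With equal step sizes, the price drifts to one extreme or the other according to which group is larger. The example behind Theorem~\ref{thm:threshold} reflects the same balance of forces. What we add there is that $r>k$ suffices for all valuations. We know of no earlier derivation of the uniform distribution on the minimum-revenue core from bidder behavior.

The tools are classical. With strict priority, the dynamics are a randomized form of Polyak's switching subgradient method~\cite{P67}; for finite $r>k$ they minimize an exact penalty function. We use Hajek's drift argument~\cite{H82} and Tanaka's comparison argument for reflected paths~\cite{T79}. Reading a decentralized rule as the maximization of a separable utility follows Kelly, Maulloo and Tan~\cite{KMT98}.

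\section{Definitions and Preliminaries}

\subsection{Utility-Target Auctions}

There is a set $N$ of $n\geq2$ bidders and a finite set of outcomes. Bidder $i$ has value $v_i(o)\in[0,1]$ for outcome $o$. For $x\in\RR^n$ and $S\subseteq N$ we write $x(S)=\sum_{i\in S}x_i$.

As in the dynamic analysis of~\cite{HJW13}, bidders report their true valuations and compete through their {\em targets} $\pi_i\geq0$. Bidder $i$ offers $\max(v_i(o)-\pi_i,0)$ for outcome $o$. The auctioneer chooses an outcome with the largest total offer and collects
\[R(\pi)=\max_o\sum_{i\in N}\max(v_i(o)-\pi_i,0).\]
If $o$ is chosen, bidder $i$ is a {\em winner} if $v_i(o)\geq\pi_i$, in which case her utility is exactly $\pi_i$. Otherwise she is a {\em loser}. A bidder with target zero is always a winner.

\begin{definition}
A {\em run} with increment $\eps\in(0,1]$ starts from targets $\pi^0\in(\eps\mathbb{Z}\cap[0,2])^n$. In round $t$ the auction is held at $\pi^t$, with ties broken by any rule, which may be randomized and depend on the past. Let $L_t$ be the set of losers. Then one bidder moves: a winner adds $\eps$ to her target, and a loser subtracts $\eps$ from hers. The result is $\pi^{t+1}$.
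\end{definition}

Targets stay in $[0,2]$ throughout. We depart from~\cite{HJW13} in one convention: we do not truncate a winner's step at $\max_o v_i(o)$. Above that level all her offers are zero anyway. We write $\hist_t$ for the history up to and including the choice of outcome in round $t$.

\subsection{Standard Tools}

We use four known results. The uniform distribution on a polytope means normalized Lebesgue measure in its affine hull.

\begin{fact}[Hoffman~\cite{H52}]\label{f:hoffman}
Let $\Phi$ be a maximum of finitely many affine functions, nonnegative on $\RR^n_+$, with $Q=\{x\in\RR^n_+:\Phi(x)=0\}$ nonempty. For any norm there is $\gamma>0$ such that $\Phi(x)\geq\gamma\dist(x,Q)$ on $\RR^n_+$.
\end{fact}

In the next three facts, $H$ is a Euclidean space and $B$ is standard Brownian motion in $H$. Let $Q$ be a compact convex set with nonempty interior in a translate of $H$.

\begin{fact}[Tanaka~\cite{T79}]\label{f:tanaka}
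For $y_0\in Q$, normally reflected Brownian motion in $Q$ can be constructed from $B$ as a continuous $Q$-valued process $y(u)=y_0+B(u)+h(u)$. Here $h$ is continuous and of locally finite variation, $h(0)=0$, and the measure $\ip{z(u)-y(u)}{dh(u)}$ is nonnegative for every continuous path $z$ in $Q$.
\end{fact}

\begin{fact}[\cite{BH91,BEL18}]\label{f:mix}
As $u\to\infty$, the law of $y(u)$ tends in total variation to the uniform distribution on $Q$, uniformly in $y_0$.
\end{fact}

\begin{fact}[{\cite[Theorem 7.1.4]{EK86}}]\label{f:clt}
Along a sequence $\eps\to0$, let $(m_t)$ be martingales in $H$ with $m_0=0$ and increments bounded by $O(\eps)$. Suppose that, for all $e,f\in H$ and $u>0$, the conditional covariances of $\ip{m_{t+1}-m_t}{e}$ and $\ip{m_{t+1}-m_t}{f}$, summed over $t<u/\eps^2$, tend in probability to $u\ip{e}{f}$. Then the piecewise linear path with value $m_t$ at time $\eps^2t$ converges in law to $B$.
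\end{fact}

If $Q$ is a single point, reflected Brownian motion in $Q$ means the constant path.

\section{Static Analysis}\label{sec:static}

\subsection{The Core}

Let $w(S)=\max_o\sum_{i\in S}v_i(o)$, let $W=w(N)$ be the optimal welfare, and put
\[c(L)=W-w(N\setminus L),\qquad G(\pi)=\max_{L\subseteq N}\big(\pi(L)-c(L)\big).\]
The function $c$ is nondecreasing, with $c(\emptyset)=0$ and $c(N)=W$. In particular $G\geq0$. The number $c(\{i\})$ is bidder $i$'s VCG utility.

\begin{definition}
The {\em core} is the polytope $K=\{\pi\geq0:G(\pi)=0\}$. Let $U=\max_{\pi\in K}\pi(N)$ and $D(\pi)=U-\pi(N)$. The {\em minimum-revenue core} is $M=\{\pi\in K:D(\pi)=0\}$, and the {\em minimum core revenue} is $R^*=W-U$.
\end{definition}

The Pareto-maximal points of $K$ are called {\em bidder-optimal}. They are the truthful equilibrium payoffs of~\cite{BW86}, and the egalitarian equilibrium of~\cite{HJW13} is the leximin point among them.

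\begin{claim}\label{c:losers}
We have $R(\pi)=W-\pi(N)+G(\pi)=R^*+G(\pi)+D(\pi)$. Under any tie-breaking, the set $L$ of losers satisfies $\pi(L)-c(L)=G(\pi)$, and the chosen outcome has welfare at least $W-c(L)$.
\end{claim}

\begin{proof}
Exchanging two maxima gives $R(\pi)=\max_S(w(S)-\pi(S))$. Taking complements gives the formula for $R$. If $o$ is chosen and $S$ is the set of winners, then
\[R(\pi)=\sum_{i\in S}v_i(o)-\pi(S)\leq w(S)-\pi(S)\leq R(\pi).\]
Thus $S$ attains the maximum, and $\sum_{i\in S}v_i(o)=w(S)=W-c(L)$.
\end{proof}

So the losers always form a most violated core constraint. If nobody loses, the targets are in the core, the outcome is efficient, and everyone receives her target.

\subsection{Trading Core Violations for Utility}

Fix an efficient outcome $o^*$. From now on, $k$ is the number of bidders with $v_i(o^*)>0$, except that we take $k=n-1$ if all $n$ bidders have this property.

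\begin{lemma}\label{l:penalty}
Every $\pi\geq0$ satisfies $D(\pi)\geq-(k+1)G(\pi)$.
\end{lemma}

\begin{proof}
Write $G=G(\pi)$ and let $x_i=\max(\pi_i-G,0)$. Given $L$, let $L'=\{i\in L:x_i>0\}$. If $L'$ is empty, then $x(L)=0\leq c(L)$. Otherwise
\[x(L)=\pi(L')-|L'|G\leq c(L')\leq c(L).\]
Hence $x\in K$, and $\pi(N)\leq U+\sum_i\min(\pi_i,G)$. The last sum is at most $nG$, which settles the case $k=n-1$. In the remaining case, the set $N_0=\{i:v_i(o^*)=0\}$ omits exactly $k$ bidders and has $c(N_0)=0$. So $\pi(N_0)\leq G$, and the sum is at most $kG+G$.
\end{proof}

\begin{definition}
For $\theta\in(0,1)$, let $M_\theta$ be the set of minimizers over $\RR^n_+$ of
\[F_\theta(\pi)=G(\pi)-\theta\pi(N)=R(\pi)+(1-\theta)\pi(N)-W.\]
Let $M_0=M$.
\end{definition}

Reducing a target from above $1$ to $1$ leaves $R$ unchanged and strictly decreases $F_\theta$. Also $c(\{i\})\leq1$. Hence each $M_\theta$ is a nonempty polytope in $[0,1]^n$.

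\begin{corollary}\label{c:exact}
If $\theta<1/(k+1)$, then $M_\theta=M$.
\end{corollary}

\begin{proof}
For $\theta>0$, Lemma~\ref{l:penalty} gives $F_\theta+\theta U=G+\theta D\geq(1-(k+1)\theta)G\geq0$. The left side vanishes exactly when $G=D=0$.
\end{proof}

\subsection{Examples}

We compare the centroid of $M$ with two familiar selections: the egalitarian equilibrium, and the point of $M$ nearest to VCG~\cite{DC12}. By Claim~\ref{c:losers}, a vector $\pi\geq0$ is in $K$ if and only if $\sum_i\max(v_i(o),\pi_i)\leq W$ for all $o$.

\paragraph{Two Beneficiaries.} Suppose only bidders 1 and 2 value $o^*$. Write $c_i=c(\{i\})$ and $\Delta=\max(c_1+c_2-c(\{1,2\}),0)$. All other coordinates vanish on $K$, and $M$ is the segment from $(c_1,c_2-\Delta)$ to $(c_1-\Delta,c_2)$. Its centroid is exactly the VCG-nearest point.

\paragraph{Three Beneficiaries.} Three bidders value one outcome at $\frac12$, $1$ and $1$, and a fourth values a second outcome at $1$. All other values are zero. The points of $M$ are the ways for the first three to pay a total of $1$, with the first paying at most $\frac12$. Under the uniform distribution, her payment has density proportional to $1-x$ on $[0,\frac12]$. The payments are therefore
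\[\text{centroid: }\big(\tfrac29,\tfrac7{18},\tfrac7{18}\big),\qquad
\text{VCG-nearest: }\big(\tfrac13,\tfrac13,\tfrac13\big),\qquad
\text{egalitarian: }\big(0,\tfrac12,\tfrac12\big).\]

\paragraph{A Revenue Gap.} Let $n\geq4$, with outcomes $o^*,o_1,\dots,o_{n-2}$. Bidder $i\leq n-2$ values $o_i$ at $0$ and every other outcome at $1$. Bidder $n-1$ values $o^*$ at $\frac12$ and the rest at $0$. Bidder $n$ values $o^*$ at $0$ and the rest at $\frac12$. The core is given by $\pi\geq0$, $\pi_n=0$, $\pi_{n-1}\leq\frac12$, and $\pi_i+\pi_{n-1}\leq1$ for $i\leq n-2$. The egalitarian point gives $\frac12$ to everyone but bidder $n$ and has revenue $(n-2)/2$. The only point of $M$ gives $1$ to each bidder $i\leq n-2$ and has revenue $\frac12$.

\section{Dynamic Analysis}

\subsection{Axioms and Results}

The axioms of~\cite{HJW13} say that only losers raise bids, and eventually do so (A1); that losers move before winners (A2); that winners eventually lower their bids (A3); and that losers with higher targets move first (A4). We keep the directions of the moves and make their order random. Fix {\em speeds} $s_i>0$ with $s(N)=1$, and an {\em impatience} $r\in(0,\infty]$.

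\begin{itemize}
\item[(R).] {\em Losing makes every bidder $r$ times as quick to act.} Given $\hist_t$, the mover is drawn with probability proportional to $s_i$ for winners and $rs_i$ for losers. For $r=\infty$, she is drawn in proportion to $s_i$ from the losers if there are any, and from all bidders otherwise.
\end{itemize}

For finite $r$, this is the order produced by independent Poisson clocks. For $r=\infty$, axioms (A1)--(A3) hold almost surely and only (A4) is replaced. Set $\theta=1/(r+1)$, so that $r>k$ is equivalent to $\theta<1/(k+1)$. Projections, normals and Brownian motion all refer to the inner product
\[\ip{x}{y}=\sum_i\frac{x_iy_i}{s_i},\qquad \|x\|^2=\ip{x}{x}.\]

\begin{theorem}\label{thm:main}
Fix the valuations, the speeds and $r\in(0,\infty]$. Consider any sequence of runs satisfying (R), with $\eps\to0$.
\begin{enumerate}
\item[(a)] If $\pi^0\to y_0\in M_\theta$, then $u\mapsto\pi^{\lfloor u/\eps^2\rfloor}$ converges in law, uniformly on bounded time intervals, to normally reflected Brownian motion in $M_\theta$ started at $y_0$.
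\item[(b)] For arbitrary initial targets, if $t=t(\eps)$ satisfies $\eps^2t\to\infty$, then $\pi^t$ converges in law to the uniform distribution on $M_\theta$.
\end{enumerate}
In particular, if $r>k$, the limit in (b) is uniform on the minimum-revenue core, and $\E\pi^t$ tends to its centroid.
\end{theorem}

We prove no rate for this convergence in law. For revenue we have an explicit bound, which depends on the valuations only through $k$.

\begin{theorem}\label{thm:revenue}
Suppose (R) holds with $r>k$. Let $\sigma=1-(k+1)\theta$ and $s_{\min}=\min_is_i$. Then for every $T\geq1$,
\[\frac1T\sum_{t<T}\E\,|R(\pi^t)-R^*|\leq\frac{k+2}{\sigma s_{\min}}\Big(\eps+\frac{4n}{\eps T}\Big).\]
\end{theorem}

The condition $r>k$ cannot be weakened for any $k\geq1$.

\begin{theorem}\label{thm:threshold}
Suppose $k\geq1$ identical units are sold to $k+1$ bidders, each of whom wants one unit and values it at $1$. Both $R^*$ and the VCG revenue equal $k$. Under (R), as $\eps\to0$ and $\eps^2t\to\infty$, the revenue $R(\pi^t)$ converges in law to $k$ if $r>k$, to the uniform distribution on $[0,k]$ if $r=k$, and to $0$ if $r<k$.
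\end{theorem}

Theorem~\ref{thm:main} describes targets, which equal utilities in rounds without losers. Under strict priority, such rounds are never far apart.

\begin{claim}\label{c:excursion}
Suppose a loser moves whenever there is one. Then some round $t\leq2n/\eps$ has no losers, and afterwards at most $2n$ consecutive rounds have losers.
\end{claim}

For finite $r$, inefficient outcomes may occupy a positive fraction of the time, even when the targets are close to $M$. Their cost is limited.

\begin{claim}\label{c:welfare}
Suppose (R) holds with $r<\infty$. Weight each round by its expected duration under the Poisson clocks. Almost surely, the weighted average welfare has lower limit at least $\frac{r}{r+1}W-\frac{n\eps}{2}$.
\end{claim}

Our last result drops the assumption that losing affects everyone equally. Let $\phi_i:[0,2]\to(0,\infty)$ be nondecreasing and continuously differentiable.

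\begin{itemize}
\item[(R$'$).] {\em Losers have priority, and their impatience depends on their targets.} If there are losers, the mover is drawn from them with probability proportional to $s_i\phi_i(\pi_i)$. Otherwise bidder $i$ moves with probability $s_i$.
\end{itemize}

\begin{theorem}\label{thm:unequal}
Let $M^\phi$ be the set of maximizers over $K$ of $\Psi(\pi)=\sum_i\int_0^{\pi_i}dx/\phi_i(x)$. Under (R$'$), with the valuations, $s$ and $\phi$ fixed,
\[\frac1T\sum_{t<T}\E\dist(\pi^t,M^\phi)\to0\qquad\text{as }\eps\to0\text{ and }\eps T\to\infty.\]
A point $z$ satisfies $M^\phi=\{z\}$ for some $\phi$ if and only if it is a bidder-optimal core point. For fixed valuations, $M^\phi\subseteq M$ whenever all the $\phi_i$ are uniformly close enough to $1$.
\end{theorem}

Thus, under strict priority, the revenue prediction survives small differences in impatience. The uniform distribution need not survive them.

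\subsection{Convergence Proofs}

We prove Theorems~\ref{thm:main}--\ref{thm:threshold} here. The remaining proofs are in Appendix~\ref{app}. The letter $C$ denotes constants that may depend on the valuations, $s$ and $r$, but not on $\eps$, the initial targets or the tie-breaking rule. Put $J=s_{\min}^{-1/2}$, so that every step has norm at most $J\eps$.

Consider a round with targets $\pi$ and losers $L$. Let $p_i$ be the probability that $i$ moves, and let $\eps d$ be the expected step, both given $\hist_t$. If $L=\emptyset$, then $p=d=s$. If $L\neq\emptyset$ or $\theta>0$, then
\begin{equation}\label{e:pd}
p_i=\frac{s_i(\theta+(1-2\theta)\ell_i)}{Z},\qquad d_i=\frac{s_i(\theta-\ell_i)}{Z},\qquad Z=\theta s(N\setminus L)+(1-\theta)s(L),
\end{equation}
where $\ell$ is the indicator vector of $L$. Note that $0<Z\leq1$. Since $d$ depends only on $L$, it takes finitely many values. We write $d^t$ for its value in round $t$.

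The next two lemmas are the two observations from the introduction.

\begin{lemma}\label{l:inward}
For every $z\in M_\theta$, we have $\ip{d}{z-\pi}\geq0$.
\end{lemma}

\begin{proof}
When \eqref{e:pd} applies, Claim~\ref{c:losers} and $z(L)\leq c(L)+G(z)$ give
\begin{equation}\label{e:subgrad}
Z\ip{d}{z-\pi}=\pi(L)-z(L)+\theta\big(z(N)-\pi(N)\big)\geq G(\pi)-G(z)+\theta\big(z(N)-\pi(N)\big).
\end{equation}
The right side is $F_\theta(\pi)-F_\theta(z)\geq0$ if $\theta>0$, and $G(\pi)\geq0$ if $\theta=0$. In the remaining case, $\theta=0$ and $L=\emptyset$. Then $\pi\in K$ and $\ip{d}{z-\pi}=D(\pi)\geq0$.
\end{proof}

\begin{lemma}\label{l:activity}
In every round, $p=s+(1-2\theta)\big(d(N)\,s-d\big)$.
\end{lemma}

\begin{proof}
The vector $p+(1-2\theta)d$ is a multiple of $s$. This is clear if $L=\emptyset$, and otherwise the terms in $\ell_i$ cancel in \eqref{e:pd}. Summing coordinates shows that the multiple is $1+(1-2\theta)d(N)$.
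\end{proof}

\paragraph{Reaching the Polytope.} Lemma~\ref{l:inward} does not guarantee strict progress. When $r=\infty$, a round with losers may make almost none, even far from $M$. A slight change of norm repairs this. Define
\[\begin{array}{lll}
\beta=\dfrac{\sigma}{2(k+1)},\quad&\Phi=\max\big(\sigma G/2,\ \beta|D|\big)\quad&\text{if }r>k,\\[2ex]
\beta=0,&\Phi=F_\theta-\min_{\RR^n_+} F_\theta&\text{if }r\leq k,
\end{array}\]
and let $\|x\|_\beta^2=\|x\|^2-\beta\,x(N)^2$. By Cauchy--Schwarz, $x(N)^2\leq\|x\|^2$. As $\beta\leq\frac12$, this defines a norm with $\frac12\|x\|^2\leq\|x\|_\beta^2\leq\|x\|^2$. In both cases, the zero set of $\Phi$ in $\RR^n_+$ is $M_\theta$.

\begin{lemma}\label{l:progress}
For every $z\in M_\theta$,
\[\E\big[\|\pi^{t+1}-z\|_\beta^2\mid\hist_t\big]\leq\|\pi^t-z\|_\beta^2-2\eps\Phi(\pi^t)+J^2\eps^2.\]
\end{lemma}

\begin{proof}
Expanding the square, it suffices to show that $A\geq\Phi(\pi)$, where
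\[A=\ip{d}{z-\pi}-\beta\,d(N)\big(z(N)-\pi(N)\big).\]
If $r\leq k$, this follows from \eqref{e:subgrad} and $Z\leq1$. Suppose $r>k$, so that $G(z)=0$ and $z(N)-\pi(N)=D$. If $L=\emptyset$, then $G=0$, $D\geq0$, and $A=(1-\beta)D\geq\Phi(\pi)$.

If $L\neq\emptyset$, then $d(N)=(\theta-s(L))/Z$, and \eqref{e:subgrad} gives
\[A\geq\frac{G+\theta'D}{Z},\qquad\text{where }\theta'=(1-\beta)\theta+\beta s(L).\]
We have $(k+1)\theta'\leq(k+1)(\theta+\beta)=1-\sigma/2$. By Lemma~\ref{l:penalty}, $G+\theta'D\geq\sigma G/2$, and so $A\geq\sigma G/2$. If $D\leq0$, the same lemma gives $\sigma G/2\geq\beta|D|$. If $D>0$, then $A\geq\theta'D/Z\geq\beta D$, because $\theta'\geq\beta(\theta+s(L))\geq\beta Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:revenue}]
Fix $z\in M$ and sum Lemma~\ref{l:progress} over $t<T$. Since $\|\pi^0-z\|_\beta^2\leq4n/s_{\min}$,
\[\frac1T\sum_{t<T}\E\,\Phi(\pi^t)\leq\frac{1}{2s_{\min}}\Big(\eps+\frac{4n}{\eps T}\Big).\]
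By Claim~\ref{c:losers}, $|R-R^*|\leq G+|D|\leq2(k+2)\Phi/\sigma$.
\end{proof}

Let $Y_t$ be the distance from $\pi^t$ to $M_\theta$ in the norm $\|\cdot\|_\beta$.

\begin{lemma}\label{l:tail}
There are constants $a,a'>0$ such that $\E\,e^{aY_t/\eps}\leq e^{aY_0/\eps-a't}+C$ for all $t$.
\end{lemma}

\begin{proof}
Fact~\ref{f:hoffman} gives $\Phi(\pi^t)\geq\gamma Y_t$. Applying Lemma~\ref{l:progress} at the point of $M_\theta$ nearest to $\pi^t$, we get
\[\E[Y_{t+1}^2\mid\hist_t]\leq Y_t^2-2\gamma\eps Y_t+J^2\eps^2.\]
Let $\xi=(Y_{t+1}-Y_t)/\eps$, so that $|\xi|\leq J$ and $Y_{t+1}^2\geq Y_t^2+2\eps Y_t\xi$. If $Y_t\geq J^2\eps/\gamma$, it follows that $\E[\xi\mid\hist_t]\leq-\gamma/2$. Take $a=\min(1/J,\gamma/(4J^2))$ and $a'=a\gamma/4$. Since $e^x\leq1+x+x^2$ for $|x|\leq1$, in this case
\[\E[e^{a\xi}\mid\hist_t]\leq1-a\gamma/2+a^2J^2\leq e^{-a'}.\]
If instead $Y_t<J^2\eps/\gamma$, then $Y_{t+1}/\eps\leq J^2/\gamma+J$. Hence $\E\,e^{aY_{t+1}/\eps}\leq e^{-a'}\E\,e^{aY_t/\eps}+C$, and we iterate.
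\end{proof}

\paragraph{Moving Inside the Polytope.} If $M_\theta$ is a point, Theorem~\ref{thm:main} follows from Lemma~\ref{l:tail}, Markov's inequality and a union bound. So assume it has positive dimension. Let $H$ be the linear space parallel to its affine hull, and let $P$ be the orthogonal projection onto $H$. We split the projected motion into a drift and a martingale:
\[P(\pi^t-\pi^0)=g_t+m_t,\qquad g_t=\eps\sum_{j<t}Pd^j.\]

\begin{lemma}\label{l:variation}
For every $T$, we have $\E\sum_{t<T}\eps\|Pd^t\|\leq C(1+\eps^2T)$.
\end{lemma}

\begin{proof}
Choose $z_0$ and $\rho>0$ such that $z_0+e\in M_\theta$ for all $e\in H$ with $\|e\|\leq\rho$. Applying Lemma~\ref{l:inward} to all these points gives $\ip{d^t}{z_0-\pi^t}\geq\rho\|Pd^t\|$. Therefore
\[\E\big[\|\pi^{t+1}-z_0\|^2\mid\hist_t\big]\leq\|\pi^t-z_0\|^2-2\rho\eps\|Pd^t\|+J^2\eps^2.\]
Take expectations and sum over $t<T$.
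\end{proof}

\begin{lemma}\label{l:noise}
The piecewise linear path with value $m_t$ at time $\eps^2t$ converges in law to standard Brownian motion in $H$.
\end{lemma}

\begin{proof}
The increments of $m$ have norm at most $2J\eps$. If bidder $i$ moves, then $\ip{\pi^{t+1}-\pi^t}{e}=\pm\eps e_i/s_i$, with a sign that does not depend on the vector $e$. So for $e,f\in H$, the conditional covariance in Fact~\ref{f:clt} is
\[\eps^2\Big(\sum_i\frac{p_ie_if_i}{s_i^2}-\ip{Pd^t}{e}\ip{Pd^t}{f}\Big)
=\eps^2\Big(\ip{e}{f}+\Lambda(d^t)-\ip{Pd^t}{e}\ip{Pd^t}{f}\Big).\]
Here $\Lambda$ is a fixed linear functional, by Lemma~\ref{l:activity}. Sum over $t<T=\lceil u/\eps^2\rceil$. The first term tends to $u\ip{e}{f}$. The third has expected absolute value $O(\eps)$, by Lemma~\ref{l:variation} and the boundedness of $d^t$. For the second, write
\[\eps^2\sum_{t<T}d^t=\eps(\pi^T-\pi^0)-\eps\sum_{t<T}(\pi^{t+1}-\pi^t-\eps d^t).\]
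The targets are bounded, and the last sum is a martingale with second moment at most $J^2\eps^2T=O(1)$. So $\eps^2\sum_{t<T}d^t\to0$ in $L^2$, and Fact~\ref{f:clt} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $\tau>0$ and put $T=\lceil\tau/\eps^2\rceil$. Lemma~\ref{l:tail} gives $\Pr[Y_t>Y_0+\sqrt\eps]\leq Ce^{-a/\sqrt\eps}$. Since $Y_0\to0$, a union bound shows that
\[\delta=\max_{t\leq T}\dist(\pi^t,M_\theta)\to0\quad\text{in probability},\]
where distance is now measured in $\|\cdot\|$.

Let $x_t=y_0+P(\pi^t-y_0)$ be the projection of $\pi^t$ onto the affine hull of $M_\theta$. Then $x_t=x_0+g_t+m_t$, and $x_t$ is within $\delta$ of both $\pi^t$ and $M_\theta$. For $z\in M_\theta$ we have $z-x_t\in H$, so Lemma~\ref{l:inward} gives
\[\ip{Pd^t}{x_t-z}=\ip{d^t}{x_t-\pi^t}+\ip{d^t}{\pi^t-z}\leq\delta\|d^t\|.\]
The vector $d^t$ ranges over a finite set independent of $\eps$. Hence either $Pd^t=0$ or $\|d^t\|\leq C\|Pd^t\|$. In both cases,
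\begin{equation}\label{e:normal}
\ip{Pd^t}{x_t-z}\leq C\delta\|Pd^t\|\qquad\text{for all }z\in M_\theta.
\end{equation}

Let $x(u)$, $g(u)$ and $m(u)$ be the linear interpolations in the time $u=\eps^2t$. By Lemma~\ref{l:noise} and Skorokhod's representation theorem, we can couple each run with a Brownian motion $B$ so that $\eta=\sup_{u\leq\tau}\|m(u)-B(u)\|\to0$ in probability. Let $y=y_0+B+h$ be as in Fact~\ref{f:tanaka}. On $[0,\tau]$ we have two inequalities between measures:
\[\ip{x-y}{dg}\leq C(\delta+\eps)\,\|dg\|,\qquad\ip{x-y}{dh}\geq-\delta\,\|dh\|.\]
The first is \eqref{e:normal} with $z=y(u)$, since $x$ moves by at most $J\eps$ in a round. The second is Fact~\ref{f:tanaka} with $z(u)$ the point of $M_\theta$ nearest to $x(u)$, which is within $\delta$ of $x(u)$ by convexity.

Now consider $q=x_0-y_0+g-h=(x-y)-(m-B)$. This path is continuous and has finite variation, so
\[\tfrac12\,d\|q\|^2=\ip{q}{dg-dh}\leq C(\delta+\eps+\eta)\big(\|dg\|+\|dh\|\big).\]
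Integrating,
\[\sup_{u\leq\tau}\|q(u)\|^2\leq\|x_0-y_0\|^2+C(\delta+\eps+\eta)\Big(\int_0^\tau\|dg\|+\int_0^\tau\|dh\|\Big).\]
The first integral has bounded expectation by Lemma~\ref{l:variation}. The second is finite, and its law does not depend on $\eps$. So the right side tends to zero in probability. Finally,
\[\|\pi^{\lfloor u/\eps^2\rfloor}-y(u)\|\leq\delta+J\eps+\eta+\|q(u)\|.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $f$ be bounded and continuous, with average $\bar f$ over $M_\theta$. Put $\omega(\tau)=\sup_{y_0}|\E f(y(\tau))-\bar f|$. By Fact~\ref{f:mix}, $\omega(\tau)\to0$ as $\tau\to\infty$.

Fix $\tau$. We claim that
\begin{equation}\label{e:restart}
\limsup_{\eps\to0}\ \sup\big|\E f(\pi^{\lfloor\tau/\eps^2\rfloor})-\bar f\big|\leq\omega(\tau),
\end{equation}
where the supremum is over all tie-breaking rules and all initial targets with $Y_0\leq\sqrt\eps$. Indeed, a sequence of runs violating \eqref{e:restart} would have a subsequence whose initial targets converge to a point of $M_\theta$. This would contradict (a).

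Now let $\eps^2t\to\infty$ and put $t'=t-\lfloor\tau/\eps^2\rfloor$. Then $\eps t'\to\infty$, while $Y_0$ is bounded. By Lemma~\ref{l:tail}, $Y_{t'}\leq\sqrt\eps$ with probability tending to one. Conditional on the history before round $t'$, the continuation is again a run satisfying (R). Hence \eqref{e:restart} gives $\limsup|\E f(\pi^t)-\bar f|\leq\omega(\tau)$. Let $\tau\to\infty$.

The last sentence of the theorem follows from Corollary~\ref{c:exact} and the boundedness of the targets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Here $n=k+1$ and $W=k$. Every $c(\{i\})$ is zero, so $K=\{0\}$ and both benchmarks equal $k$. For $\pi\in[0,1]^n$ the seller accepts all offers but the lowest, so
\[R(\pi)=k-\pi(N)+\max_i\pi_i,\qquad F_\theta(\pi)=\max_i\pi_i-\theta\pi(N)\geq(1-n\theta)\max_i\pi_i.\]
For $\theta>0$, equality holds exactly when all targets are equal. Thus $M_\theta$ is $\{0\}$ if $r>k$, the diagonal of the cube if $r=k$, and $\{(1,\dots,1)\}$ if $r<k$. At the diagonal point $(x,\dots,x)$ the revenue is $k(1-x)$. Since $R$ is continuous, Theorem~\ref{thm:main}(b) finishes the proof.
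\end{proof}

\section{Conclusion and Open Questions}

The order of moves determines both the revenue of a repeated utility-target auction and the division of its surplus. If the most demanding loser moves first, the result is egalitarian. If the order is random and losing speeds everyone up by a common factor $r>k$, then in the limit of small increments the seller receives the least revenue the core allows. The targets are uniformly distributed over the core points with that revenue.

Three questions remain.
\begin{enumerate}
\item {\em How small must the increment be?} The constants in the proof of Theorem~\ref{thm:main} depend on the geometry of $M_\theta$. Is there a rate for the uniform law that is polynomial in $n$ and the reciprocal of its inradius?
\item {\em What replaces the uniform law for unequal bidders?} With different constant functions $\phi_i$, the set $M^\phi$ can still be a face of high dimension. Lemma~\ref{l:activity} no longer applies, and we do not know the limiting distribution.
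\item {\em Is the centroid a good payment rule?} It agrees with the VCG-nearest rule when only two bidders value the efficient outcome, and can differ when three do. It would be useful to compare the incentives of the two rules in a sealed-bid auction.
\end{enumerate}

\appendix
\section{Remaining Proofs}\label{app}

\subsection{Rounds with Losers}

\begin{proof}[Proof of Claim~\ref{c:excursion}]
Each round with losers reduces $\pi(N)$ by $\eps$, and $\pi^0(N)\leq2n$. This proves the first statement.

For the second, start from a round without losers, with targets $z$. Then $z\in K$ by Claim~\ref{c:losers}. One target increases by $\eps$, and until the next round without losers the targets only decrease. Once bidder $j$ has decreased hers twice, every set $L$ containing $j$ has $\pi(L)\leq z(L)-\eps<c(L)$. Such a set cannot attain $G(\pi)\geq0$, so $j$ is not a loser. Hence there are at most $2n$ decreases.
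\end{proof}

\begin{proof}[Proof of Claim~\ref{c:welfare}]
The expected duration of round $t$ is proportional to $1/Z_t\geq1$, with $Z_t$ as in \eqref{e:pd}. By Claim~\ref{c:losers}, $\pi(L)=c(L)+G$. Also $\pi(N)\leq W+G$. Thus $\theta\pi(N)-\pi(L)\leq\theta W-c(L)$. Since $\sum_ip_i/s_i\leq n/Z$, we obtain
\[\E\big[\|\pi^{t+1}\|^2-\|\pi^t\|^2\mid\hist_t\big]\leq\frac{2\eps}{Z_t}\Big(\theta W-c(L_t)+\frac{n\eps}{2}\Big).\]
The targets are bounded. By the strong law for bounded martingale differences, the left sides summed over $t<T$ are almost surely $o(T)$. So the average of $c(L_t)$ with weights $1/Z_t$ has upper limit at most $\theta W+n\eps/2$. The welfare in round $t$ is at least $W-c(L_t)$, and $1-\theta=r/(r+1)$.
\end{proof}

\subsection{Unequal Impatience}

\begin{proof}[Proof of Theorem~\ref{thm:unequal}]
Constants may now depend on $\phi$. Fix $z\in M^\phi$ and let
\[V(\pi)=\sum_i\frac1{s_i}\int_{z_i}^{\pi_i}\frac{x-z_i}{\phi_i(x)}\,dx.\]
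This function and its second derivatives are bounded on $[0,2]^n$. So its expected change in a round is its first-order term plus $O(\eps^2)$.

If $L\neq\emptyset$, the first-order term is
\[-\eps\,\frac{\pi(L)-z(L)}{\sum_{i\in L}s_i\phi_i(\pi_i)}\leq0,\]
because $\pi(L)\geq c(L)\geq z(L)$. If $L=\emptyset$, then $\pi\in K$. As $\Psi$ is concave, the first-order term is then
\[\eps\sum_i\frac{\pi_i-z_i}{\phi_i(\pi_i)}=\eps\,\nabla\Psi(\pi)\cdot(\pi-z)\leq-\eps\big(\Psi(z)-\Psi(\pi)\big).\]
Let $I=\{t<T:L_t=\emptyset\}$. Summing over rounds gives
\[\frac1T\,\E\sum_{t\in I}\big(\Psi(z)-\Psi(\pi^t)\big)\leq C\Big(\eps+\frac1{\eps T}\Big).\]
By compactness, for each $\delta>0$ there is $C_\delta$ such that $\dist(\pi,M^\phi)\leq\delta+C_\delta(\Psi(z)-\Psi(\pi))$ on $K$. Hence $\frac1T\E\sum_{t\in I}\dist(\pi^t,M^\phi)\to0$. By Claim~\ref{c:excursion}, apart from at most $2n/\eps$ initial rounds, every round $t<T$ comes at most $2n$ rounds after one in $I$. Therefore
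\[\frac1T\sum_{t<T}\dist(\pi^t,M^\phi)\leq\frac{2n+1}{T}\sum_{t\in I}\dist(\pi^t,M^\phi)+C\Big(\eps+\frac1{\eps T}\Big),\]
which proves convergence.

Since $\Psi$ is strictly increasing in each coordinate, every point of $M^\phi$ is bidder-optimal. Conversely, let $z$ be bidder-optimal. Then $z$ maximizes $\pi(N)$ subject to $\pi\in K$ and $\pi\geq z$. By linear programming duality, there are multipliers $\mu_i\geq0$ such that $z$ maximizes $\sum_i(1+\mu_i)\pi_i$ over $K$. Take $\phi_i(x)=e^{x-z_i}/(1+\mu_i)$. Then $\Psi$ is strictly concave and $\partial_i\Psi(z)=1+\mu_i$, so $M^\phi=\{z\}$.

Finally, any $z\in M^\phi$ maximizes the linear function $\pi\mapsto\sum_i\pi_i/\phi_i(z_i)$ over $K$. The polytope $K$ has finitely many vertices, and those outside $M$ have $\pi(N)<U$. So if all the coefficients $1/\phi_i(z_i)$ are close enough to $1$, every maximizing vertex lies in $M$, and hence so does $z$.
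\end{proof}

\end{document}
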